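\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\GG}{\mathcal G}
\newcommand{\nloc}{n_{\mathrm{loc}}}
\newcommand{\nlocone}{n_{\mathrm{loc},1}}

\title{Equivariance of Sparse Covariance Smoothing\\
from the Reproducing Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Nemb\'e describes how the local-linear covariance estimator for
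sparse functional data responds to a change of time scale \(\psi\) and to
averaging over a finite group. Estimation commutes with \(\psi\) precisely when
\(\psi\) is affine, and otherwise the defect is bounded in terms of
\(\kappa_\psi=\|\psi''/\psi'\|_\infty\). We give a simpler proof, based on the
fact that local-linear weights reproduce affine functions. On a design with
three observation times this fact determines both fits explicitly and forces
\(\psi\) to be affine. On a general design it shows that the changes in the
weights sum to zero, which gives the second-order defect. The kernel is never
expanded, and no cancellation of odd moments is used. The proof needs only a
Lipschitz kernel and a \(C^2\) map, and the bound it gives also holds for the
Nadaraya--Watson smoother.
\end{abstract}

\tableofcontents

\section{Introduction}

The clock on which a longitudinal study is recorded is often a matter of
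convention, and one would like to know how much of the analysis depends on it.
With sparse functional data the observations are
\begin{equation}
\label{eq:model}
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},
\qquad 1\le i\le n,\quad 1\le j\le N_i,
\end{equation}
and the covariance is estimated by smoothing twice, first the values and then
the products of residuals \cite{YMW}. A new clock \(\psi\) deforms the windows
of both smoothers. Nemb\'e \cite{Nembe} found that, with a suitably rescaled
bandwidth \(h\), the deterministic effect on the estimate is of order \(h^2\),
although the relative deformation of a window is of order \(h\). We ask:

\begin{quote}
\emph{Which property of the smoother supplies the second factor of \(h\), and
why are affine maps the only ones with no effect at all?}
\end{quote}

The answer to both questions is the reproduction of affine functions. The
original and the transported weights each sum to one, so their difference
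annihilates constants. That difference has total mass \(O(\kappa_\psi h)\), and
a Lipschitz surface is constant on a window up to \(O(h)\). The product of
these two orders is \(\kappa_\psi h^2\). For the second question, a very small
design carries responses that are affine in both clocks at once. Each smoother
then returns its own affine function, and the two agree only if \(\psi\) is
affine.

\subsection*{Main result: the equivariance--curvature--symmetry principle}

The following is Theorem~1.1 of \cite{Nembe}, with weaker smoothness
requirements on the kernel and on \(\psi\). Section~\ref{sec:framework} fixes
the notation and the hypotheses.

\begin{theorem}[Equivariance--curvature--symmetry principle]
\label{thm:main}
Let \(\mathcal C\) be the covariance operator in \eqref{eq:model},
\(\widehat{\mathcal C}\) its local-linear estimator, and \(\psi\) a \(C^2\)
diffeomorphism.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
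\item \emph{Population.} We have
\(\mathcal C^{(\psi)}=U_\psi\mathcal C U_\psi^*\). The two operators therefore
share their eigenvalues, and \(U_\psi\) conjugates their spectral projectors.

\item \emph{Exact equivariance.} The map \(\psi\) is affine if and only if
\(\widehat{\mathcal C}^{(\psi)}=U_\psi\widehat{\mathcal C}U_\psi^*\) for all
admissible finite designs and all responses.

\item \emph{Curvature.} Under Assumption~\ref{ass:main}, on the Gram event
\(\GG\),
\[
\boxed{
\bigl\|\widehat{\mathcal C}^{(\psi)}
-U_\psi\widehat{\mathcal C}U_\psi^*\bigr\|_{\mathrm{HS}}
=O_P\!\left[\kappa_\psi\left\{h^2+h\,\nloc^{-1/2}
+h_0^2+h_0\,\nlocone^{-1/2}\right\}\right].}
\]

\item \emph{Symmetry.} If \(P=\Pi_G\) is the average over a finite group of
measure-preserving isometries, then for every \(C\),
\[
\boxed{
\|\widehat C-C\|^2-\|P\widehat C-C\|^2
=\|(I-P)(\widehat C-C)\|^2-\|(I-P)C\|^2.}
\]
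\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exact} gives (i) and (ii), and spells out the quantifiers in
(ii). Theorem~\ref{thm:defect} gives (iii), and
Proposition~\ref{prop:symmetry} gives (iv).
\end{proof}

\paragraph{Relation to the earlier proof.}
For (iii), \cite{Nembe} expands the kernel, the regressors, the normal matrix
and the response vector to first order, and removes the leading terms by
parity. For necessity in (ii), it computes a first variation on a continuum
design, shows that it is not zero, and returns to finite designs by Riemann
approximation. The identity \eqref{eq:reproduce} replaces both arguments. We
retain the resolvent identity used there. Parts (i) and (iv) and sufficiency in
(ii) already have proofs of a few lines, and we follow them. The rest of our
work consists of moment bounds for within-subject dependence and for the
estimated mean, which \cite{Nembe} only indicates.

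\paragraph{Organization.}
Section~\ref{sec:framework} writes the two smoothing steps in a common form.
Changes of coordinates are treated in Section~\ref{sec:transport}, and group
averaging in Section~\ref{sec:symmetry}.

\paragraph{Scope.}
The proof in \cite[Section~3.3]{Nembe} treats the mean bandwidth \(h_0\) as
comparable to \(h\). For such bandwidths, and whenever \(h_0\ge h^2\), our
proof of (iii) ends with Section~\ref{sec:defect}.
Section~\ref{sec:small} covers smaller \(h_0\), so no relation between the
bandwidths is assumed. The estimates in \cite{Nembe} are made on interior
compact sets and then integrated over the whole domain. We prove the bound on
interior compact sets under interior Lipschitz conditions, and on the whole
domain when these conditions hold up to the endpoints.
Remark~\ref{rem:endpoint} shows that the second statement is false without a
condition at the endpoints.

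\section{Sparse functional data and the two smoothing steps}
\label{sec:framework}

Let \(E=[0,1]\), with Lebesgue measure \(\mu\). On a circle the same proofs
apply in arc length once the windows are proper arcs, and the proofs of (i) and
(iv) are valid on any measure space. In \eqref{eq:model} the curves, counts,
times and centred errors form four independent i.i.d.\ families. The curves
have mean \(\mm\) and covariance surface \(C\), and the times have density
\(f_T\). The kernel \(K\) is even and Lipschitz on \(\mathbb R\), vanishes
outside \([-1,1]\), and has integral one.

\begin{assumption}[Used only for part (iii)]
\label{ass:main}
\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item \(\EE[N_i(N_i-1)]>0\), and \(\EE N_i^4\), \(\sup_t\EE X_i(t)^4\) and
\(\EE\varepsilon_{ij}^4\) are finite.
\item \(f_T\), \(\mm\) and \(C\) are Lipschitz.
\end{enumerate}
\end{assumption}

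The estimates \(\hat\mm\) and \(\widehat C\) come from the same smoother, used
in dimensions \(d=1\) and \(d=2\) with bandwidths in \((0,1]\):
\begin{center}
\begin{tabular}{@{}cllll@{}}
\toprule
\(d\) & points \(x_r\) & responses & bandwidth \(b\) & local size \(\nu\)\\
\midrule
1 & \(T_{ij}\) & \(Y_{ij}\) & \(h_0\) & \(\nu_1=nh_0\)\\
2 & \((T_{ij},T_{ik})\), \(j\ne k\)
& \(Z_r=\{Y_{ij}-\hat\mm(T_{ij})\}\{Y_{ik}-\hat\mm(T_{ik})\}\)
& \(h\) & \(\nu_2=nh^2\)\\
\bottomrule
\end{tabular}
\end{center}
The effective numbers of observations and of pairs in a window are
\(\nlocone\asymp\nu_1\) and \(\nloc\asymp\nu_2\); compare
\cite[Remark~3.4]{Nembe}.

For \(u\in\mathbb R^d\) put \(q(u)=(1,u^\top)^\top\) and
\(\phi(u)=q(u)\prod_{k\le d}K(u^{(k)})\). At a query point \(x\in E^d\) let
\(u_r=(x_r-x)/b\). The local-linear fit to responses \(z_r\) is
\(\sum_r\ell_rz_r\), where
\begin{equation}
\label{eq:weights}
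\Gamma=\frac1\nu\sum_r\phi(u_r)q(u_r)^\top,
\qquad
\ell_r=\frac1\nu\,e_1^\top\Gamma^{-1}\phi(u_r).
\end{equation}
The weights do not depend on the normalization \(\nu\). Their definition gives
the \emph{reproducing identity}
\begin{equation}
\label{eq:reproduce}
\boxed{\sum_r\ell_r\,q(u_r)^\top=e_1^\top\Gamma^{-1}\Gamma=e_1^\top.}
\end{equation}
In words, responses that are an affine function of the points are fitted
exactly.

Give \(\psi(E)\) the measure \(\psi_\#\mu\), so that
\(U_\psi f=f\circ\psi^{-1}\) is unitary, and let \(\mathcal C^{(\psi)}\) be
the covariance operator of \(U_\psi X_i\). The transported estimator runs both
steps on the data \((\psi(T_{ij}),Y_{ij})\), with bandwidth \(b|\psi'(s)|\) at
the query coordinate \(\psi(s)\). Pulled back to \(E^d\), it is again
\eqref{eq:weights}, with each coordinate \(u=(y-s)/b\) replaced by
\begin{equation}
\label{eq:utilde}
\tilde u=\frac{\psi(y)-\psi(s)}{b\,\psi'(s)}.
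\end{equation}
We have dropped the absolute value, because the sign of a regressor affects
neither \(K\) nor the intercept. A tilde marks every pulled-back object:
\(\tilde\Gamma\), \(\tilde\ell_r\), \(\tilde\mm\), \(\tilde Z_r\) and
\(\widetilde C\). Since \(U_\psi^*\widehat{\mathcal C}^{(\psi)}U_\psi\) has
integral kernel \(\widetilde C\),
\begin{equation}
\label{eq:hs}
\bigl\|\widehat{\mathcal C}^{(\psi)}
-U_\psi\widehat{\mathcal C}U_\psi^*\bigr\|_{\mathrm{HS}}
=\|\widetilde C-\widehat C\|_{L^2(E^2)}.
\end{equation}

A design is \emph{admissible} if \(\Gamma\) and \(\tilde\Gamma\) are invertible
at all query points of both steps. The \emph{Gram event} \(\GG\) is the event
that the eigenvalues of all these matrices are at least a fixed \(\lambda>0\).

\section{Coordinate equivariance and the curvature bound}
\label{sec:transport}

\subsection{The exact statements}

\begin{theorem}[Population transport and the affine class]
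\label{thm:exact}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \(\mathcal C^{(\psi)}=U_\psi\mathcal CU_\psi^*\).
\item If \(\psi\) is affine, then \(\widetilde C=\widehat C\) wherever the fits
are defined, for all data and bandwidths.
\item If \(\psi\) is not affine and \(h\) is small enough, there are a finite
design, a response vector and an interior point at which the two covariance
smoothers are defined and differ.
\item In the situation of \textup{(c)}, any admissible design can be enlarged
to an admissible design carrying values \(Y_{ij}\) for which
\(\widehat{\mathcal C}^{(\psi)}\ne U_\psi\widehat{\mathcal C}U_\psi^*\).
\end{enumerate}
\end{theorem}

Part (c) is necessity in the sense of \cite[Corollary~3.6]{Nembe}. Part (d)
carries it over to the operators, with the mean step included. For \(K\ge0\)
and small bandwidths, one subject observed on a fine enough grid is an
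admissible design.

\begin{proof}
\emph{(a)} Conjugate \(\mathcal C=\EE[(X_i-\mm)\otimes(X_i-\mm)]\) by
\(U_\psi\).

\emph{(b)} Here \(\tilde u=u\) in \eqref{eq:utilde}, so the weights agree in
both steps.

\emph{(c)} Choose an interior point \(s_0\) with no neighbourhood on which
\(\psi\) is affine, and choose \(v\) with \(K(v)\ne0\). Seen from \(s_0\), the
time \(s_0+hv\) has \(u=v\), and \(\tilde u\to v\) as \(h\to0\). Thus
\(K(\tilde u)\neq0\) for small \(h\). Take \(t_1<t_2<t_3\) close to this time,
with responses
\[
0\ \text{ at }(t_1,t_2),\ (t_2,t_1),
\qquad
1\ \text{ at }(t_1,t_3),\ (t_3,t_1);
\]
the points may be repeated. In either clock they are not collinear, and their
product kernel weights are positive for \((s,t)\) near \((s_0,s_0)\). Both fits
are therefore defined there. By \eqref{eq:reproduce} they equal
\[
\frac{s+t-t_1-t_2}{t_3-t_2}
\qquad\text{and}\qquad
\frac{\psi(s)+\psi(t)-\psi(t_1)-\psi(t_2)}{\psi(t_3)-\psi(t_2)},
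\]
because each expression interpolates the responses. If they agreed near
\((s_0,s_0)\), then \(\psi\) would be affine near \(s_0\). Hence they differ at
some point \(x\).

\emph{(d)} Take \(k\) copies of the given design, with all values zero. Add one
subject with values \((0,0)\) at \((t_1,t_2)\), and two with values
\(\pm(1,1)\) at \((t_1,t_3)\). By continuity and compactness the result is
admissible for large \(k\). The values at each time sum to zero, so both mean
estimates vanish, and the added subjects have the products used in (c). The
difference of the fits at \(x\) is a rational function of \(k\). It is nonzero
at \(k=0\), hence for all large \(k\). The two surfaces are continuous, so
\eqref{eq:hs} is positive.
\end{proof}

\subsection{One smoothing step}

Write \(\kappa=\kappa_\psi\). We condition from now on upon counts satisfying
\begin{equation}
\label{eq:counts}
\sum_iN_i^4\le Ln.
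\end{equation}
By Markov's inequality this fails with probability \(O(1/L)\), so nothing is
lost in an \(O_P\) statement. The notation \(\|\cdot\|_p\) means the \(L^p\)
norm given the observation times as well. Constants in \(\lesssim\) may depend
on the model, \(K\), \(\lambda\), \(L\), the order of a moment and an upper
bound for \(\kappa\). They do not depend on \(n\), the bandwidths or the query
point. On \(\GG\) the cubes of radius \(b\) about at most \(Ln\) design points
cover \(E^d\), so we may assume \(\nu_1,\nu_2\gtrsim1\).

Define the window \(W=\{r:|x_r-x|_\infty\le e^\kappa b\}\), let \(M_i\) be the
number of its points that belong to subject \(i\), and put
\[
V=1+\frac1\nu\sum_iM_i^2\ \ge\ 1+\frac{|W|}\nu,
\qquad
\rho=b+\nu^{-1/2},
\qquad
\delta_r=\tilde\ell_r-\ell_r.
\]
We write \(V_d(x)\) and \(\rho_d\) when the step matters. The rate to be proved
is \(\kappa(h\rho_2+h_0\rho_1)\).

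\begin{lemma}[Weights]
\label{lem:weights}
On \(\GG\), both sets of weights vanish outside \(W\), and
\[
|\ell_r|+|\tilde\ell_r|\lesssim\frac1\nu,
\qquad
|\delta_r|\lesssim\frac{\kappa bV}\nu,
\qquad
\sum_r\delta_r=0.
\]
\end{lemma}

\begin{proof}
The function \(\log|\psi'|\) is \(\kappa\)-Lipschitz. The mean value theorem in
\eqref{eq:utilde} therefore gives \(\tilde u=ue^a\) with
\(|a|\le\kappa|y-s|\le\kappa\). Hence both kernel weights vanish outside \(W\),
and \(|\tilde u_r-u_r|\lesssim\kappa b\) inside. The functions \(\phi\) and
\(\phi q^\top\) are bounded and Lipschitz. This gives the first bound, and also
\(\|\tilde\Gamma-\Gamma\|\lesssim\kappa b|W|/\nu\). The second bound follows
from
\begin{equation}
\label{eq:resolvent}
\nu\delta_r=e_1^\top\tilde\Gamma^{-1}
\bigl\{\phi(\tilde u_r)-\phi(u_r)
+(\Gamma-\tilde\Gamma)\Gamma^{-1}\phi(u_r)\bigr\}.
\end{equation}
Finally, \(\sum\ell_r=\sum\tilde\ell_r=1\) by \eqref{eq:reproduce}.
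\end{proof}

\begin{lemma}[Error and defect of one step]
\label{lem:step}
Let \(p\in\{2,4\}\) and \(z_r=F(x_r)+\xi_r\), with \(F\) Lipschitz. Suppose
that, given the design, the \(\xi_r\) are centred, independent between
subjects, and satisfy \(\|\xi_r\|_p\lesssim1\). Then on \(\GG\),
\[
\Bigl\|\sum\ell_rz_r-F(x)\Bigr\|_p
+\Bigl\|\sum\tilde\ell_rz_r-F(x)\Bigr\|_p\lesssim\rho V,
\qquad
\Bigl\|\sum\delta_rz_r\Bigr\|_p\lesssim\kappa b\rho V^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:reproduce}, each of the three quantities has the form
\(\sum_{r\in W}w_r\{z_r-F(x)\}\). By Lemma~\ref{lem:weights} it suffices to
bound such a sum by \(\rho V\) when \(|w_r|\le1/\nu\). The part due to \(F\) is
\(\lesssim b|W|/\nu\le bV\). The noise is a sum of independent centred subject
totals \(\chi_i\), with \(\|\chi_i\|_p\lesssim M_i/\nu\). Expanding its
\(p\)th power gives
\(\|\sum\chi_i\|_p^2\le\sqrt3\sum\|\chi_i\|_p^2\lesssim V/\nu\).
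\end{proof}

The factor \(V\) is harmless, by a binomial computation.

\begin{lemma}[Window counts]
\label{lem:counts}
For every integer \(p\ge1\), \(\EE V^p\lesssim1\). This remains true
conditionally on at most four observation times, on which \(x\) may depend.
\end{lemma}

\begin{proof}
Let \(k_i\) count the times of subject \(i\) within \(e^\kappa b\) of a
coordinate of \(x\). Then \(M_i\le k_i^d\,\mathbf 1\{k_i\ge d\}\), so
\(M_i^{2p}\lesssim\sum_{j=d}^{2dp}\binom{k_i}j\). Since
\(\EE\binom{k_i}j\lesssim(N_ib)^j\), we get
\(\EE M_i^{2p}\lesssim(N_ib)^d+(N_ib)^{2dp}\). Conditioning adds a constant to
this bound for at most four subjects. By \eqref{eq:counts},
\begin{equation}
\label{eq:moments}
\sum_i\EE M_i^{2p}\lesssim1+nb^d+(nb^{2d})^p\lesssim\nu^p.
\end{equation}
Expand \((\sum_iM_i^2)^p\), group equal indices, and use independence between
subjects. Applying \eqref{eq:moments} to each group bounds the expectation by a
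multiple of \(\nu^p\).
\end{proof}

\subsection{The curvature defect}
\label{sec:defect}

\begin{theorem}[Curvature bound]
\label{thm:defect}
Under Assumption~\ref{ass:main} and \eqref{eq:counts}, for every \(x\in E^2\),
\begin{equation}
\label{eq:pointwise}
\EE\bigl[\mathbf 1_\GG\{\widetilde C(x)-\widehat C(x)\}^2\bigr]
\lesssim\kappa^2(h\rho_2+h_0\rho_1)^2.
\end{equation}
Consequently Theorem~\ref{thm:main}\textup{(iii)} holds on \(\GG\), and it
holds without this restriction if \(\PP(\GG)\to1\).
\end{theorem}

\begin{proof}
\emph{Step 1: the mean.} Work on \(\GG\). Lemma~\ref{lem:step}, with \(d=1\)
and \(p=4\), gives
\[
\|\hat\mm(t)-\mm(t)\|_4+\|\tilde\mm(t)-\mm(t)\|_4\lesssim\rho_1V_1(t),
\qquad
\|\tilde\mm(t)-\hat\mm(t)\|_4\lesssim\kappa h_0\rho_1V_1(t)^2.
\]
Let \(R_{ij}=Y_{ij}-\mm(T_{ij})\). For a pair \(r=(i,j,k)\) put
\(Z_r^0=R_{ij}R_{ik}\) and \(A_r=V_1(T_{ij})^2V_1(T_{ik})^2\). Change one
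factor of a product at a time, and use Cauchy--Schwarz and \(\rho_1\lesssim1\).
This yields
\begin{equation}
\label{eq:products}
\|Z_r-Z_r^0\|_2\lesssim\rho_1A_r,
\qquad
\|\tilde Z_r-Z_r\|_2\lesssim\kappa h_0\rho_1A_r.
\end{equation}

\emph{Step 2: the covariance.} With the weights for \(d=2\),
\begin{equation}
\label{eq:split}
\widetilde C(x)-\widehat C(x)
=\sum\delta_rZ_r^0
+\sum\tilde\ell_r(\tilde Z_r-Z_r)
+\sum\delta_r(Z_r-Z_r^0).
\end{equation}
Lemma~\ref{lem:step} applies to the first sum, with \(F=C\) and \(p=2\). For
the other two, use the triangle inequality, Lemma~\ref{lem:weights} and
\eqref{eq:products}. We obtain, term by term,
\begin{equation}
\label{eq:conditional}
\|\widetilde C(x)-\widehat C(x)\|_2
\lesssim\kappa(h\rho_2+h_0\rho_1+h\rho_1)\,Q^2,
\qquad
Q=V_2+\frac1{\nu_2}\sum_{r\in W}A_r.
\end{equation}

\emph{Step 3: averaging over the design.} Every moment of \(Q\) is bounded.
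Indeed, H\"older's inequality gives
\[
\Bigl(\frac1{\nu_2}\sum_{r\in W}A_r\Bigr)^p
\le\Bigl(V_2^{2p-1}\cdot\frac1{\nu_2}\sum_{r\in W}A_r^{2p}\Bigr)^{1/2}
\le V_2^{2p-1}+\frac1{\nu_2}\sum_{r\in W}A_r^{2p},
\]
and Lemma~\ref{lem:counts} gives \(\EE[A_r^{2p}\mid x_r]\lesssim1\) and
\(\EE|W|\lesssim\nu_2\).

If \(h_0\ge h^2\), then \(\nu_1\ge\nu_2\), so
\(h\rho_1\le h^2+h_0^2+h\nu_2^{-1/2}\le h\rho_2+h_0\rho_1\). Thus
\eqref{eq:conditional} proves \eqref{eq:pointwise}. If \(h_0<h^2\), bound the
third sum in \eqref{eq:split} by Lemma~\ref{lem:small} instead. To conclude,
integrate \eqref{eq:pointwise} over \(x\), and use \eqref{eq:hs} and Markov's
inequality.
\end{proof}

\begin{remark}[Interior regularity]
\label{rem:interior}
The proof at \(x\) uses (A2) and the Gram matrices only within distance
\(e^\kappa(h+h_0)\) of the coordinates of \(x\). Suppose that (A2) holds only
locally in the interior, and that \(h,h_0\to0\). Then \eqref{eq:pointwise} and
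the \(L^2\) bound hold on every compact square in \((0,1)^2\), and the Gram
condition is needed only near that square and its projections.
\end{remark}

\begin{remark}[Nadaraya--Watson smoothing]
\label{rem:nw}
Only the reproduction of constants enters Theorem~\ref{thm:defect}. Taking
\(q=1\) proves the same bound for the Nadaraya--Watson smoother. Under (A2) it
does not lose the order in \(h\) predicted in \cite[Remark~3.8]{Nembe}.
\end{remark}

\subsection{Very small mean bandwidths}
\label{sec:small}

When \(h_0<h^2\), the triangle inequality can be too crude for the third sum in
\eqref{eq:split}. The windows of the mean step then rarely overlap, and we can
compute a second moment instead.

\begin{lemma}
\label{lem:small}
If \(h_0<h^2\), then
\(\EE[\mathbf 1_\GG\{\sum\delta_r(Z_r-Z_r^0)\}^2]\lesssim(\kappa h\rho_2)^2\).
\end{lemma}

\begin{proof}
Set the mean weights to zero at query points where \(\Gamma\) has an eigenvalue
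below \(\lambda\); on \(\GG\) this changes nothing. Let \(\eta(t)\) be the
resulting fit to the \(R_{ij}\), and put
\[
D_r=\{R_{ij}-\eta(T_{ij})\}\{R_{ik}-\eta(T_{ik})\}-Z_r^0.
\]
The noise bound in the proof of Lemma~\ref{lem:step} gives
\(\|D_r\|_2\lesssim\nu_1^{-1/2}A_r\) for every design. The bound on the part
due to \(F\) gives \(\|Z_r-Z_r^0-D_r\|_2\lesssim h_0A_r\) on \(\GG\), and the
resulting contribution \(\kappa hh_0Q^2\) is small enough. Since
\(\sum\delta_r=0\), it remains to bound \(\sum\delta_r(D_r-c)\), for a constant
\(c=O(1/\nu_1)\) chosen below.

\emph{Step 1: two pairs.} Let
\(\gamma=\EE[(D_r-c)(D_{r'}-c)\mid x_r,x_{r'}]\), with \(r,r'\in W\).
Lemma~\ref{lem:counts} always gives \(|\gamma|\lesssim1/\nu_1\). Call \(r,r'\)
\emph{separated} if they belong to subjects \(i\ne i'\) and the four intervals
of radius \(h_0\) about their times are disjoint and contained in \(E\). In
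this step we condition on such \(x_r,x_{r'}\).

Outside an event of probability
\(\lesssim nh_0^2+(N_i+N_{i'})h_0\lesssim N_iN_{i'}nh_0^2\), the remaining
observations in these intervals come from distinct subjects other than
\(i,i'\). Given such a design, \(D_r\) and \(D_{r'}\) are independent, with
means \(\theta_r\) and \(\theta_{r'}\). Here
\[
\theta_r=C(x_r)\{(1-\omega_{ij})(1-\omega_{ik})-1\}=O(1/\nu_1),
\]
and \(\omega_{ij}\) is the weight of \(R_{ij}\) in \(\eta(T_{ij})\). By
Cauchy--Schwarz and Lemma~\ref{lem:counts}, replacing \(D\) by \(\theta\) in
\(\gamma\) costs
\(\lesssim\nu_1^{-1}(N_iN_{i'}nh_0^2)^{1/2}\le N_iN_{i'}n^{-1/2}\).

For each of the \(\sum_lN_l-4\lesssim n\) remaining times, record which of the
two intervals of \(r\) contains it, if any, and its offset from the centre.
These records are i.i.d., and the braces in \(\theta_r\) are a fixed function
of them, of size \(O(1/\nu_1)\). We use twice that total variation is
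subadditive over independent factors.

First, as \(x_r\) ranges over separated positions in the window, the law of one
record changes by \(O(hh_0)\), because \(f_T\) is Lipschitz. Thus
\(\EE\theta_r\) varies by \(\lesssim(h+nhh_0)/\nu_1\lesssim h\). Take \(c\) to
be any one of its values, or zero if there are no separated positions. Second,
the records of one time for \(r\) and for \(r'\) concern disjoint sets of
probability \(O(h_0)\). Their joint law is therefore within \(O(h_0^2)\) of the
product law, and
\(|\operatorname{Cov}(\theta_r,\theta_{r'})|\lesssim nh_0^2/\nu_1^2=1/n\).
Since \(n^{-1/2}=h\nu_2^{-1/2}\le\rho_2^2\), separated pairs satisfy
\[
|\gamma|\lesssim h^2+N_iN_{i'}n^{-1/2}\lesssim N_iN_{i'}\rho_2^2.
\]

\emph{Step 2: fixed weights.} Let
\(S=\nu_2^{-1}\sum_{r\in W}g(x_r)(D_r-c)\), where \(g\) is non-random and
\(|g|\lesssim1\). The separated terms contribute
\(\lesssim\nu_2^{-2}h^4(\sum_iN_i^3)^2\rho_2^2\lesssim\rho_2^2\) to
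\(\EE S^2\). The expected number of other terms is \(\lesssim\nu_2\) within
subjects, by \eqref{eq:moments}, and \(\lesssim n^2h^3h_0=h\nu_1\nu_2\) between
subjects. They contribute \(\lesssim1/\nu_2\). Hence
\(\EE S^2\lesssim\rho_2^2\).

\emph{Step 3: the actual weights.} We may assume \(\kappa>0\). By
\eqref{eq:resolvent}, \(\sum\delta_r(D_r-c)\) is a combination of six sums
\(S\), in which \(g\) is a component of \(\phi(u)\) or of
\(\{\phi(\tilde u)-\phi(u)\}/(\kappa h)\). On \(\GG\) the coefficients are
\(\lesssim\kappa h(1+|\zeta|)\), where \(\zeta=(|W|-\EE|W|)/\nu_2\). Expanding
the fourth power of this centred sum over subjects and using
\eqref{eq:moments} gives \(\EE\zeta^4\lesssim\nu_2^{-2}\). As
\(\|S\|_2\lesssim Q\), we have
\(\EE[\zeta^2S^2]\lesssim(\EE\zeta^4\,\EE Q^4)^{1/2}\lesssim\rho_2^2\).
Together with Step~2, this proves the lemma.
\end{proof}

\section{Symmetry as an orthogonal projection}
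\label{sec:symmetry}

Let a finite group \(G\) act on \(E\) by \(\mu\)-preserving isometries, and
set \(\Pi_GF(s,t)=|G|^{-1}\sum_{g\in G}F(gs,gt)\).

\begin{proposition}[Risk identity]
\label{prop:symmetry}
The map \(P=\Pi_G\) is an orthogonal projection of \(L^2(E^2)\), and
Theorem~\ref{thm:main}\textup{(iv)} holds for all
\(C,\widehat C\in L^2(E^2)\).
\end{proposition}

\begin{proof}
The map \(P\) is the average of a finite group of unitary operators. Inversion
and translation permute the group, so \(P^*=P\) and \(P^2=P\). Pythagoras'
theorem gives
\begin{align*}
\|\widehat C-C\|^2&=\|P(\widehat C-C)\|^2+\|(I-P)(\widehat C-C)\|^2,\\
\|P\widehat C-C\|^2&=\|P(\widehat C-C)\|^2+\|(I-P)C\|^2.
\end{align*}
Subtract the second line from the first.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Related literature.}
The theorem, the bandwidth rule and the quantity \(\kappa_\psi\) come from
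\cite{Nembe}, which contains the only earlier proof known to us. Analysing a
local polynomial estimator through reproduction and bounds on its weights is
classical; see \cite[Section~1.6]{Tsybakov}. Berger and Holzmann
\cite[Assumption~3]{BH} organize covariance estimation on synchronous designs
around reproduction, locality, boundedness and Lipschitz continuity of the
weights. Our Lemmas~\ref{lem:weights} and~\ref{lem:step} apply this method to
the difference of two smoothers. Lemma~\ref{lem:counts} is a standard moment
computation of Rosenthal type, and the total-variation comparison in
Lemma~\ref{lem:small} is the device familiar from Poisson approximation
\cite{LeCam}. The projection property of group averaging is also classical.
Elesedy and Zaidi \cite{EZ} use it to compute the gain in risk for a symmetric
target.

\paragraph{What the proof shows.}
Reproduction of constants accounts for the order of the defect, and
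reproduction of linear functions identifies the maps with no defect. Neither
argument needs a symmetric window, so the proof reaches the endpoints. What it
does need there is regularity of the target.

\begin{remark}[A condition at the endpoints is necessary]
\label{rem:endpoint}
Take \(f_T=1\), \(N_i=2\), no noise, the Epanechnikov kernel and
\(\psi=\exp\). Let \(X_i=\pm g\) with a fair sign, where \(g\) is smooth on
\((0,1]\), equals \(t^\alpha\) near \(0\) with \(\alpha>0\), and equals \(1\)
on \([1/2,1]\). For fixed small \(h=h_0\) and \(n\to\infty\), the mean
estimates tend uniformly to zero, and the sums in the normal equations tend
uniformly to integrals. At \((hv,t)\), with \(v\ge0\) small and
\(t\in[2/3,3/4]\), the limiting covariance fits are one-dimensional fits of
\(g\). After rescaling by \(h\), their difference is
\(h^\alpha F_\alpha(v,h)\), where \(F_\alpha\) is \(C^1\) up to \((0,0)\) and
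\(F_\alpha(v,0)=0\).

The derivative \(\partial_hF_\alpha(0,0)\) is the integral of \(u^\alpha\)
against a fixed polynomial on \([0,1]\), so it is analytic in \(\alpha\). At
\(\alpha=1\) it equals \(11/190\), because
\(u=\tilde u-h\tilde u^2/2+O(h^2)\) and the \(K\)-weighted line fitted to
\(u^2\) on \([0,1]\) has intercept \(-11/95\). It is therefore nonzero for some
\(\alpha<1/2\). For this \(\alpha\) the defect has order \(h^{1+\alpha}\) on a
strip of width comparable to \(h\), so its \(L^2\) norm is
\(\gtrsim h^{3/2+\alpha}\gg h^2\). If \(h\to0\) slowly enough, the bound on the
whole square fails, although (A2) holds locally in the interior.
\end{remark}

\paragraph{Open questions.}
Inequality \eqref{eq:pointwise} is uniform in the query point, but it does not
control the supremum of the defect, and the correct rate in that norm remains
to be found. It would also be useful to allow a map \(\psi\) estimated from the
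responses. Lemma~\ref{lem:weights} is deterministic and would still apply, but
the noise bound in Lemma~\ref{lem:step} would need a replacement.

\begin{thebibliography}{9}

\bibitem{BH}
M.~Berger and H.~Holzmann.
Optimal rates for estimating the covariance kernel from synchronously sampled
functional data.
arXiv:2407.13641, 2024.

\bibitem{EZ}
B.~Elesedy and S.~Zaidi.
Provably strict generalisation benefit for equivariant models.
In \emph{International Conference on Machine Learning}, 2021.
arXiv:2102.10333.

\bibitem{LeCam}
L.~Le~Cam.
An approximation theorem for the Poisson binomial distribution.
\emph{Pacific J. Math.} 10 (1960), 1181--1197.

\bibitem{Nembe}
J.~Nemb\'e.
Equivariance, curvature and symmetry in functional covariance estimation.
arXiv:2609.03042, 2026.

\bibitem{Tsybakov}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, New York, 2009.

\bibitem{YMW}
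F.~Yao, H.-G.~M\"uller and J.-L.~Wang.
Functional data analysis for sparse longitudinal data.
\emph{J. Amer. Statist. Assoc.} 100 (2005), 577--590.

\end{thebibliography}

\end{document}
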